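# A Sharp Threshold for Optimal Growth When All Accumulation Requires an Exhaustible Resource

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider optimal growth with any finite number of capital and knowledge stocks. Consumption and every kind of investment use an exhaustible resource, whose output elasticity at small flows is bounded away from zero (by $\gamma$ in the case of investment). The technology is convex in current flows, but no restriction is placed on returns to the stocks. Let the discount rate be at least $\rho/(1+\kappa t)$, and let the rate of exogenous resource-saving progress be at most $g/(1+\kappa t)$, where $\kappa\ge0$. Assume also that ceasing to invest remains an affordable option. We prove that if $\rho>g+\kappa/\gamma$, then consumption tends to zero along every optimal path, unless utility is bounded above and arbitrarily large consumption is feasible by a fixed date. The inequality cannot be weakened, and the exception does occur. With logarithmic utility, constant discounting, no depreciation and an elasticity bound at all flows, no research technology can shift Stiglitz's threshold $g=\rho$. The proof compresses the entire future of an optimal path into a bounded time interval.

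**JEL classification:** C61; O41; Q01; Q32

**Mathematics Subject Classification:** 49K15; 91B62; 91B76

**Keywords:** optimal growth, exhaustible resources, endogenous technical change, infinite horizon, change of time

## 1 Introduction

An economy that depends on a finite resource can maintain its consumption only by accumulating capital or knowledge. Accumulation, however, may draw on the same resource. Is there a research technology productive enough to make a discounting planner choose perpetual growth under these circumstances?

Aseev, Besov and Kaniovski [1] answer this question for a Cobb–Douglas model with one knowledge stock, at most constant returns to knowledge, logarithmic utility and a constant discount rate. They find that optimal output tends to zero whenever research uses the resource. Their argument rests on a reduction to a planar Hamiltonian system. It leaves open whether increasing returns, spillovers between many fields, or a succession of breakthroughs could reverse the conclusion.

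The benchmark is Stiglitz's Cobb–Douglas economy [14]. With a constant population, its optimal consumption grows if the exogenous rate $g$ of resource-augmenting progress exceeds the discount rate $\rho$, and vanishes if $g<\rho$. The case $g=0$ is treated in [6] and, under nonconstant returns, in [2]. Valente [16] shows that $\rho\le g$ is necessary for sustainability in capital–resource models with a general constant-returns technology. Resource-dependent growth engines with specific functional forms are studied in [3, 8, 9, 15]. In particular, Groth and Schou [9] find that increasing returns permit growing steady states, which are unstable without population growth. Cass and Mitra [5] allow general technologies, but characterize the feasibility of sustained consumption rather than its optimality. Hyperbolic discounting is known to favor growth in Cobb–Douglas models [7, 13].

We show that the conclusion of [1] does not depend on how productivity responds to the accumulated stocks. Our assumptions, (A1)–(A5) below, are essentially convexity in current flows, a lower bound $\gamma$ on the resource elasticity of investment, and the affordability of a plan without investment. Suppose that the discount rate is at least $\rho/(1+\kappa t)$ and that the rate of exogenous progress is at most $g/(1+\kappa t)$. Then

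$$\rho>g+\kappa/\gamma$$

forces optimal consumption to vanish, provided that either utility is unbounded above or cumulative consumption up to each date is bounded (Theorem 1). Whenever this inequality fails and the discount factor is integrable, some economy in the class has unbounded optimal consumption (Theorem 2). To our knowledge, no earlier result of this kind allows unrestricted returns to an arbitrary number of stocks.

Section 2 states the problem, and Section 3 discusses the assumptions. Section 4 constructs the processes with which an optimal one is compared. The main theorem is proved in Section 5. Section 6 shows that it is sharp, and Section 7 interprets the results.

## 2 The model

The economy has $n$ stocks $x=(x_1,\dots,x_n)\in(0,\infty)^n$ of capital or knowledge. Given gross investment $I(t)\in\mathbb R^n_+$ and depreciation rates $\delta_i\ge0$, they evolve according to

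$$\dot x_i(t)=I_i(t)-\delta_i x_i(t),\qquad x(0)=x^0. \tag{1}$$

The technology is a Borel function $R(t,x,I,c)\in[0,\infty]$. It gives the resource flow needed at date $t$ and state $x$ to produce investment $I$ and consumption $c\ge0$, when labor and other inputs are allocated efficiently.

A *process* is a triple $(x(\cdot),I(\cdot),c(\cdot))$ in which $I$ and $c$ are nonnegative, locally integrable Borel functions and $x$ solves (1). Its extraction rate is $r(t)=R(t,x(t),I(t),c(t))$. It is *admissible* if

$$\int_0^\infty r(t)\,dt\le S_0, \tag{2}$$

where $S_0>0$ is the initial resource stock. Welfare up to date $T$ is

$$J_T=\int_0^T D(t)\,u(c(t))\,dt\in[-\infty,\infty).$$

The discount factor $D$ is positive and continuous. The utility $u:[0,\infty)\to[-\infty,\infty)$ is concave, strictly increasing and finite on $(0,\infty)$. We write $u^\pm=\max\{\pm u,0\}$.

An admissible process is *optimal* if $J_T$ is finite for all $T$ and no admissible process, with welfare $\tilde J_T$, satisfies

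$$\Delta:=\liminf_{T\to\infty}(\tilde J_T-J_T)>0.$$

This is weak overtaking optimality [4]. It includes ordinary optimality with a finite value and does not presuppose convergence of the welfare integral.

The economy is *explosive* if, for some finite $T$, the integral $\int_0^Tc\,dt$ is unbounded over the admissible processes.

To treat constant and declining rates together, fix $\kappa\ge0$ and set

$$y(t)=\int_0^t\frac{ds}{1+\kappa s},\qquad\text{so that}\quad \dot y=e^{-\kappa y}\le1 .$$

Thus $e^{-\rho y(t)}$ equals $e^{-\rho t}$ if $\kappa=0$, and equals the hyperbolic discount factor $(1+\kappa t)^{-\rho/\kappa}$ of [10] if $\kappa>0$.

Put $\bar R=\min\{R,1\}$. Write $x'\succeq x$ if $x_i'=x_i$ whenever $\delta_i=0$ and $x_i'\ge e^{-2\delta_i}x_i$ whenever $\delta_i>0$. The assumptions involve constants $H\ge1$, $\gamma,\nu\in(0,1]$, $g\ge0$ and $\rho,\rho_0>0$.

**(A1)** The function $R(t,x,\cdot,\cdot)$ is convex, $R(t,x,0,0)=0$, $R(t,x,0,c)>0$ for $c>0$, and
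$$R(t,x,I,c/2)+H^{-1}R(t,x,0,c)\le R(t,x,I,c).$$

**(A2)** For all $\lambda\ge1$,
$$\bar R(t,x,\lambda I,c)\le H\lambda^{1/\gamma}\bar R(t,x,I,c),\qquad \bar R(t,x,I,\lambda c)\le H\lambda^{1/\nu}\bar R(t,x,I,c).$$

**(A3)** If $t\le s+1$ and $x'\succeq x$, then
$$\bar R(t,x',I,c)\le He^{g[y(s)-y(t)]}\,\bar R(s,x,I,c).$$

**(A4)** The function $D(t)e^{\rho y(t)}$ is nonincreasing.

**(A5)** There is a bounded Borel function $\underline c(t)>0$ such that
$$R(t,x,0,\underline c(t))+D(t)u^-(\underline c(t))\le He^{-\rho_0y(t)}$$
whenever $x_i\ge e^{-\delta_it}x_i^0$ for all $i$.

The threshold condition is

$$\min\{\rho,\rho_0\}>g+\kappa/\gamma. \tag{3}$$

## 3 Preliminary discussion

The last inequality in (A1) says that consumption is not a free by-product of investment. Assumption (A2) bounds the output elasticities of the resource from below, as in Mitra's notion of an important resource [12]. Because it is stated for $\bar R$, it concerns small flows only and allows capacity limits. Assumption (A3) bounds exogenous progress. It also excludes depreciating stocks that are harmful, or whose partial loss is catastrophic. For a time-independent technology without depreciation it holds trivially with $g=0$.

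Assumption (A5) keeps the option of not investing affordable. In the following standard cases it can be met so that (3) reduces to $\rho>g+\kappa/\gamma$.

- Let $u=\ln$, and suppose that $R(t,x,0,e^{-Ky(t)}/K)\le K$ on the states in (A5), for some $K$. By convexity, $\underline c=e^{-(K+\rho)y}/K$ works for every $\rho_0<\rho$. This covers a Cobb–Douglas consumption sector with nonnegative exponents if $\kappa=0$ or $\delta=0$.
- Let $u$ be isoelastic, $\kappa=0$ and $\rho>g$, and suppose that $R(t,x,0,1)\le Ke^{-gt}$ on those states. For small $\varepsilon>0$, the function $\underline c=e^{-\varepsilon t}$ works with some $\rho_0>g$.

**Example 1.** Let sector $0$ produce consumption and sector $i\ge1$ produce $I_i$. Sector $i$ uses a resource flow $r_i$ and a vector $\ell_i$ of shares of the other rival inputs, where $\sum_i\ell_i\le\mathbf 1$. Its output is at most $F_i(x,\ell_i,r_i)\ge0$. The functions $F_i$ are continuous, and they are concave and nondecreasing in $(\ell_i,r_i)$. Let $R$ be the least feasible value of $\sum_ir_i$. Suppose that

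$$F_i(x,\mathbf 1,kz)\ge k^{\gamma_i}F_i(x,\mathbf 1,z)\qquad(k\ge1,\ 0\le kz\le1), \tag{4}$$

with $\gamma_0=\nu$ and $\gamma_i=\gamma$ for $i\ge1$.

Then (A1) holds. Indeed, (4) gives $F_0(x,\mathbf 1,0)=0$, and halving the inputs of sector $0$ preserves at least half of its output. To check (A2), give each sector the shares $\mathbf 1/(n+1)$ and the flow $k_ir_i\le1$, with $k_i\geq1$. By concavity and (4), its output is multiplied by at least $k_i^{\gamma_i}/(n+1)$. The same estimate gives (A3) with $g=0$, provided that $F_i(x',\cdot,\cdot)$ is at least a fixed positive multiple of $F_i(x,\cdot,\cdot)$ when $x'\succeq x$.

Condition (4) holds for $F_i=\phi_i(x)f_i(\ell_i,r_i)$ with *arbitrary* positive continuous $\phi_i$, if $f_i$ is Cobb–Douglas, Leontief, or CES with elasticity of substitution below one. The model of [1], with research equation $\dot A=A^\theta(L^A)^\eta R_2^{1-\eta}$ and $\eta<1$, is the special case $n=1$, $\gamma=1-\eta$, $g=\kappa=0$.

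The idea of the proof is easiest to see when $g=\kappa=0$. Suppose that extraction follows the Hotelling path $r(t)=e^{-\rho t}$. Raising the flow to $1$ would speed up accumulation by a factor of order $e^{\gamma\rho t}$. All investment planned after date $T$ could then be completed in a time of order $\int_T^\infty e^{-\gamma\rho t}dt$, and at a resource cost of the same order. Unbounded growth in the distant future would therefore be available almost at once and almost for free.

The main difficulty is that nothing like Hotelling's rule is known in advance. The problem is neither smooth nor concave in the state, and the planner might spread extraction over long periods in order to reach remote breakthroughs. Lemma 4 excludes this possibility. Changes of time are a classical tool for deriving conditions on the Hamiltonian (see, e.g., [11]); here we need large ones.

## 4 Construction of comparison processes

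In this section and in Lemmas 3–6 we assume (A1)–(A5) and (3), and we fix an optimal process $(x,I,c)$ with extraction rate $r$. Set $p=1/\gamma$, $q=1/\nu$ and

$$S(T)=\int_T^\infty r\,dt,\qquad G(T)=\int_T^\infty Du^+(c)\,dt,\qquad B(T)=H\int_T^\infty e^{-\rho_0y}dt=\frac{He^{(\kappa-\rho_0)y(T)}}{\rho_0-\kappa}.$$

Both $S(T)$ and $B(T)$ tend to zero. At this stage $G(T)$ may be infinite.

The first lemma replaces the shadow price of the resource.

**Lemma 1.** *There are $T_0,m,M>0$ and $\varepsilon_0\in(0,1]$ with the following property. Let $(\tilde x,\tilde I,\tilde c)$ be a process, not necessarily admissible, that coincides with the optimal one on $[0,T_0]$, and let $0\le\varepsilon\le\varepsilon_0$.*

*(a) If $\int_0^\infty\tilde r\,dt\le S(0)+\varepsilon$, then the process can be made admissible by lowering consumption on $[0,T_0]$, and $\Delta\le M\varepsilon$.*

*(b) If $\int_0^\infty\tilde r\,dt\le S(0)-\varepsilon$, then $\Delta\le-m\varepsilon$.*

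**Proof.** The controls $(0,\vartheta\underline c)$ are admissible for small $\vartheta>0$, so $c$ cannot vanish almost everywhere. Choose a bounded set $E_1$ of positive measure on which $c$ lies between two positive constants. Replace $c$ on $E_1$ by $(1-\vartheta/2)c$, where $\vartheta\in[0,1]$. By convexity of $R$ and concavity of $u$, this saves at least

$$\vartheta\int_{E_1}[r-R(t,x,I,c/2)]\,dt$$

units of the resource and loses at most $\vartheta\int_{E_1}D[u(c)-u(c/2)]\,dt$ in welfare. Both integrals are positive and finite, the first by (A1). The trajectory does not change. Taking $\vartheta$ proportional to $\varepsilon$ restores (2), and optimality gives (a).

Next, on some bounded set $E_2$ of positive measure, $r(t)$ and $e^{-\rho_0y(t)}$ are so small that (A2) and (A5) give $R(t,x,2I,2c)<1$ and $R(t,x,0,2\underline c)<1$. By convexity, $R(t,x,I,c+\underline c)<1$ there. Replacing $c$ on $E_2$ by $c+\vartheta\underline c$ therefore costs at most $\vartheta|E_2|$ units of the resource. It gains at least $\vartheta\int_{E_2}D[u(c+\underline c)-u(c)]\,dt$, and this integral is positive. Taking $\vartheta=\varepsilon/|E_2|$ gives (b). Finally, choose $T_0$ with $E_1\cup E_2\subset[0,T_0]$. $\square$

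The next lemma carries out the optimal investment program on a faster schedule $\sigma$. A bounded delay is added to keep the flows in the range where (A2) applies.

**Lemma 2.** *There are $\Lambda\ge1$ and $T_1\ge T_0$ with the following property. Let $T\ge T_1$, and let $\sigma$ be locally absolutely continuous on $[T,\infty)$, with $\sigma(T)=T$ and $0<\dot\sigma\le1$ a.e. Put*

$$\omega(s)=\dot\sigma(s)^{1-p}e^{g[y(s)-y(\sigma(s))]}r(s),\qquad W=\int_T^\infty\omega\,ds,\qquad \tau(s)=\sigma(s)+\Lambda\int_T^s\omega\,d\xi .$$

*If $\Lambda W\le1$, then there is a process on $[0,\tau(\infty))$ that coincides with the optimal one on $[0,T]$, has $\tilde c\ge\underline c$ after $T$, and satisfies, for all $s\ge T$,*

$$\int_T^{\tau(s)}\tilde I\,dt=\int_T^sI\,dt,\qquad \tilde x_i(\tau(s))\ge e^{-\delta_i}x_i(s)\quad(\text{with equality if }\delta_i=0), \tag{5}$$

$$\int_T^{\tau(s)}\tilde r\,dt\le\Lambda[W+B(T)], \tag{6}$$

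$$\int_T^{\tau(s)}Du(\tilde c)\,dt\ge\int_T^sD(\tau(\xi))\,\dot\sigma(\xi)\,u^+(c(\xi))\,d\xi-B(T). \tag{7}$$

**Proof.** Let $\Lambda=2^{p+q+1}H^3$, and choose $T_1\ge T_0$ so that $2^qH^2e^{-\rho_0y(T_1)}<1$. Since $\dot\tau>0$ a.e., the map $\tau$ has a locally absolutely continuous inverse. Put $a=\dot\sigma/\dot\tau\in(0,1]$ and define

$$\tilde I(\tau(s))=\frac{I(s)}{\dot\tau(s)},\qquad \tilde c(\tau(s))=a(s)c(s)+\underline c(\tau(s)).$$

A change of variables shows that these controls are locally integrable and gives the first relation in (5). It also gives

$$\tilde x_i(\tau(s))=e^{-\delta_i[\tau(s)-T]}x_i(T)+\int_T^se^{-\delta_i[\tau(s)-\tau(\xi)]}I_i(\xi)\,d\xi .$$

Since $\tau(s)-\tau(\xi)\le s-\xi+1$, the second relation in (5) follows. In particular, $\tilde x(\tau(s))\succeq x(s)$.

Write $t=\tau(s)$, so that $\sigma(s)\le t\le s+1$ and $\tilde I(t)=aI(s)/\dot\sigma$. Applying (A3), then (A2) twice, and then convexity, we obtain

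$$\begin{aligned}\bar R(t,\tilde x(t),2\tilde I(t),2ac(s))&\le H^3\,2^{p+q}\,\dot\sigma^{-p}e^{g[y(s)-y(\sigma(s))]}\,\bar R(s,x(s),aI(s),ac(s))\\&\le\frac\Lambda2\,\dot\sigma^{-p}e^{g[y(s)-y(\sigma(s))]}\,a\,r(s)=\frac{\Lambda\omega(s)}{2\dot\tau(s)}\le\frac12 .\end{aligned}$$

By (A2) and (A5), we also have $\bar R(t,\tilde x(t),0,2\underline c(t))\le2^qH^2e^{-\rho_0y(t)}<1$. Both bounds are below $1$, so they hold for $R$ itself. Convexity now yields

$$\tilde r(t)\le\frac{\Lambda\omega(s)}{4\dot\tau(s)}+2^{q-1}H^2e^{-\rho_0y(t)},$$

and integration gives (6).

Finally, $\tilde c(t)\ge a\max\{c(s),\underline c(t)\}+(1-a)\underline c(t)$. By concavity,

$$u(\tilde c(t))\ge a\,u^+(c(s))-u^-(\underline c(t)).$$

Multiplying by $D(t)$, integrating and using (A5), we obtain (7). $\square$

## 5 Long-run behavior of optimal processes

Pointwise statements about consumption are understood after a change on a set of measure zero.

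**Theorem 1 (optimal decline).** *Assume (A1)–(A5) and (3). Every optimal process has the following properties.*

*(i) $\displaystyle\int_0^\infty\bigl[e^{gy(t)}r(t)\bigr]^\gamma dt<\infty$.*

*(ii) If $u$ is unbounded above, or if the economy is not explosive, then $c(t)\to0$ as $t\to\infty$. For $u=\ln$ there is a constant $C$ such that*
$$c(t)\le C\bigl[e^{gy(t)}D(t)\bigr]^\nu\qquad\text{for all large }t.$$

*(iii) If, for each $T$, the stock $x_i(T)$ is bounded over the admissible processes, then $\int_0^\infty I_i\,dt<\infty$.*

The proof has three steps. We first bound future extraction by future welfare (Lemma 3) and use this to prove (i) (Lemma 4). We then compress the remaining investment program into a bounded interval (Lemma 5), which bounds productivity along the optimal path (Lemma 6). A pointwise variation of consumption finishes the argument.

Define $t_j$ by $y(t_j)=j$. Put $\zeta=g+\kappa(p-1)$ and

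$$W_{k,N}=e^{\zeta}N^{p-1}\sum_{j=k}^{k+N}e^{\zeta(j-k)}S(t_j),\qquad Q_N=e^{(\rho-\kappa)N-2\rho}.$$

**Lemma 3.** *We have $G(0)<\infty$. For every integer $N\ge2$ and all sufficiently large $k$,*

$$Q_NG(t_{k+N})\le G(t_k)+B(t_k)+M\Lambda\,[W_{k,N}+B(t_k)]. \tag{8}$$

*Moreover, for all sufficiently large $T$,*

$$S(T)\le B(T)+m^{-1}[G(T)+B(T)]. \tag{9}$$

**Proof.** Take $T=t_k$ and define $\sigma$ by

$$y(\sigma(s))=\begin{cases}k+(y(s)-k)/N,&t_k\le s\le t_{k+N},\\ y(s)-N+1,&s\ge t_{k+N}.\end{cases}$$

Let $d(s)=y(s)-y(\sigma(s))$, so that $0\le d\le\min\{y(s)-k,\,N-1\}$. Since $\dot y=e^{-\kappa y}$, we have $\dot\sigma=e^{-\kappa d}/N$ on the first interval and $\dot\sigma=e^{-\kappa d}$ on the second. Hence $\omega\le N^{p-1}e^{\zeta d}r$, and $W\le W_{k,N}$.

For fixed $N$, we have $W_{k,N}\to0$ as $k\to\infty$. Thus Lemma 2 applies for large $k$ and gives a process on $[0,\infty)$. By (6) and Lemma 1(a), for large $k$,

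$$\Delta\le M\Lambda[W_{k,N}+B(t_k)]. \tag{10}$$

Let $s\ge t_{k+N}$. Since $\tau\le\sigma+1$ and $\dot y\le1$, we have $y(\tau(s))\le y(s)-N+2$. Therefore $\tau(s)\le s$ and, by (A4),

$$D(\tau(s))\,\dot\sigma(s)\ge Q_ND(s).$$

For $t\ge t_{k+N}$, apply (7) with $s=\tau^{-1}(t)\ge t$. This gives

$$\tilde J_t-J_t\ge Q_N\int_{t_{k+N}}^tDu^+(c)\,d\xi-\int_{t_k}^tDu^+(c)\,d\xi-B(t_k).$$

By (3), $\rho>\kappa$, so $Q_N\ge2$ for some $N$. If $G(0)$ were infinite, the right-hand side would tend to infinity for this $N$, contrary to (10). Hence $G(0)<\infty$. Letting $t\to\infty$ for an arbitrary $N$ now gives (8).

To prove (9), we may suppose that $B(T)<S(T)\le\varepsilon_0$ and $T\ge T_0$. Switch to the controls $(0,\underline c)$ at date $T$. By (A5), this saves at least $S(T)-B(T)$ units of the resource, while $\Delta\ge-B(T)-G(T)$. Lemma 1(b) yields (9). $\square$

**Lemma 4.** *The function $\hat r=e^{gy}r$ satisfies $\int_0^\infty(\hat r^{\gamma}+\hat r)\,dt<\infty$.*

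**Proof.** Put $G_j=e^{\zeta j}G(t_j)$, $B_j=e^{\zeta j}B(t_j)$ and $\beta=\rho-g-\kappa p$. By (3), $\beta>0$ and $B_j$ decreases geometrically. Substitute (9) into (8) and multiply by $e^{\zeta k}$. Since $Q_Ne^{-\zeta N}=e^{\beta N-2\rho}$, we obtain

$$G_{k+N}\le CN^{p-1}e^{-\beta N}\sum_{j=k}^{k+N}(G_j+B_j)\qquad\text{for }k\ge k_0(N),$$

where $C$ depends on neither $k$ nor $N$.

Fix $N$ so large that $(N+1)(CN^{p-1}e^{-\beta N})^\gamma\le1/2$. Raise the inequality to the power $\gamma$, use the subadditivity of $z\mapsto z^\gamma$, and sum over $k=k_0,\dots,l$. Each index $j$ occurs at most $N+1$ times on the right, so

$$\sum_{j=k_0+N}^{l+N}G_j^\gamma\le\frac12\sum_{j=k_0}^{l+N}\bigl(G_j^\gamma+B_j^\gamma\bigr).$$

All terms are finite by Lemma 3. Moving the common terms to the left and letting $l\to\infty$, we find $\sum_jG_j^\gamma<\infty$. By (9), the numbers $Z_j=e^{\zeta j}S(t_j)$ satisfy $\sum_jZ_j^\gamma<\infty$, and hence also $\sum_jZ_j<\infty$.

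We have $t_{j+1}-t_j\le e^{\kappa(j+1)}$ and $1-\gamma=\gamma(p-1)$. Hölder's inequality therefore gives

$$\int_{t_j}^{t_{j+1}}\hat r^\gamma dt\le e^{\gamma g(j+1)}(t_{j+1}-t_j)^{1-\gamma}S(t_j)^\gamma\le(e^\zeta Z_j)^\gamma .$$

Also $\int_{t_j}^{t_{j+1}}\hat r\,dt\le e^gZ_j$. Summing over $j$ proves the lemma. $\square$

**Lemma 5.** *There is $T\ge T_1$ such that for every $s\ge T+2$ one can find a process $\Pi_s$ with the following properties.*

*(a) It coincides with the optimal process on $[0,T]$. After $T$ it uses at most $\varepsilon_0/2$ units of the resource and has $\tilde c\ge\underline c$.*

*(b) On some interval of length $1$ contained in $[T,T+3]$, it has $\tilde I=0$ and $\tilde x(t)\succeq x(s)$.*

*(c) $\tilde x_i(T+2)\ge e^{-2\delta_i}\int_T^sI_i\,dt$ for every $i$.*

**Proof.** In Lemma 2 take $\dot\sigma(\xi)=\min\{1,\hat r(\xi)^\gamma+e^{-\xi}\}$. Where $\dot\sigma<1$, we have $\hat r\le\dot\sigma^p$. Hence

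$$\omega\le\dot\sigma^{1-p}\hat r\le\hat r+\dot\sigma .$$

By Lemma 4, we can fix $T$ so large that $\int_T^\infty\dot\sigma\,d\xi\le1$ and $\Lambda[W+B(T)]+B(T)\le\varepsilon_0/2$. Then Lemma 2 applies, and $\tau(\infty)\le T+2$.

Let $\Pi_s$ follow the process of Lemma 2 until $\tau(s)$ and use the controls $(0,\underline c)$ afterwards. Property (a) follows from (6) and (A5). Property (b), on the interval $[\tau(s),\tau(s)+1]$, and property (c) follow from (5) and (1). $\square$

**Lemma 6.** *If $u$ is unbounded above or the economy is not explosive, then there is $\bar c>0$ such that*

$$\bar R(s,x(s),0,\bar c)\ge\frac{\varepsilon_0}{2H}\,e^{-gy(s)}\qquad\text{for all }s\ge T+2, \tag{11}$$

*where $T$ is as in Lemma 5.*

**Proof.** Suppose that (11) fails for some pair $(\bar c,s)$. On the interval in Lemma 5(b) we have $t\le T+3\le s+1$. There (A3) gives $\bar R(t,\tilde x(t),0,\bar c)<\varepsilon_0/2$, and so the same bound holds for $R$.

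Change consumption in $\Pi_s$ to $\bar c$ on that interval. The new process uses at most $\varepsilon_0$ units of the resource after $T$. By Lemma 1(a), some admissible process has cumulative consumption at least $\bar c$ on $[0,T+3]$. The same lemma shows that, if $u(\bar c)\ge0$,

$$D(T+3)\,u(\bar c)-B(T)-G(T)\le\Delta\le M\varepsilon_0 .$$

The date $T$ does not depend on $(\bar c,s)$. For large $\bar c$, the first conclusion is impossible if the economy is not explosive, and the second is impossible if $u$ is unbounded above. $\square$

**Proof of Theorem 1.** Assertion (i) is contained in Lemma 4. By Lemma 1(a), each $\Pi_s$ can be made admissible without changing its trajectory. Letting $s\to\infty$ in Lemma 5(c) gives (iii).

To prove (ii), we first show that for almost every $t>T_0$ with $c(t)>0$,

$$m\,[r(t)-R(t,x,I,c/2)]\le D(t)\,[u(c)-u(c/2)]. \tag{12}$$

Otherwise the opposite strict inequality holds on a bounded set $E\subset(T_0,\infty)$ for which $\varepsilon=\int_E[r-R(t,x,I,c/2)]\,dt$ lies in $(0,\varepsilon_0]$. Halving consumption on $E$ saves $\varepsilon$ units of the resource and gives $\Delta>-m\varepsilon$. This contradicts Lemma 1(b).

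By (A1), the left-hand side of (12) is at least $mH^{-1}R(t,x,0,c)$. We bound this from below by (11), using (A2) when $c\le\bar c$ and convexity when $c\ge\bar c$. For almost all large $t$ with $c(t)>0$, the result is

$$\min\bigl\{(c/\bar c)^q,\ c/\bar c\bigr\}\le C\,e^{gy(t)}D(t)\,[u(c)-u(c/2)]. \tag{13}$$

By (A4) and (3), $e^{gy}D\to0$. Fix $c_1>0$. For $c\ge c_1$, the left-hand side of (13) is at least a positive multiple of $c$, while $u(c)-u(c/2)$ is at most a multiple of $c$ by concavity. Hence $c(t)<c_1$ for almost all large $t$, and so $c(t)\to0$. For $u=\ln$, the bracket in (13) equals $\ln2$, which gives the stated rate. $\square$

Every comparison process used above extracts at a rate of at most $r(t)$ plus a constant. The theorem therefore also holds when admissible extraction rates are required to be locally bounded, as in [1].

**Corollary 1 (Stiglitz's threshold).** *Let $u=\ln$, $D(t)=e^{-\rho t}$, $\delta=0$ and $R=e^{-gt}R_0(x,I,c)$, where $\rho>0$ and $g\ge0$. Suppose that $R_0$ satisfies (A1), that it satisfies (A2) with $R_0$ in place of $\bar R$, and that $\sup_{x\ge x^0}R_0(x,0,1)<\infty$. Then, along every optimal process:*

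*(a) if $g<\rho$, then $c(t)=O(e^{-\nu(\rho-g)t})$;*

*(b) if $g>\rho$, then $\operatorname{ess\,lim\,sup}_{t\to\infty}c(t)=\infty$.*

**Proof.** After enlarging $H$, assumptions (A1)–(A5) hold with $\kappa=0$ and any $\rho_0<\rho$ (see Section 3). Thus (a) follows from Theorem 1.

For (b), note that the proof of Lemma 1(a) uses only (A1) and the positivity of $c$ on a set of positive measure. The latter is automatic for $u=\ln$. Suppose that $c\le\bar c$ almost everywhere on a half-line, with $\bar c\geq1$. Switch to the controls $(0,2\bar c)$ at a large date $T$. This uses at most $Ce^{-gT}$ units of the resource after $T$, and gives $\Delta\ge\rho^{-1}e^{-\rho T}\ln2$. For large $T$ this contradicts Lemma 1(a). $\square$

## 6 Analysis of the threshold

We now show that (3) cannot be weakened. The restriction $\rho>\kappa$ below says only that the discount factor is integrable.

**Theorem 2 (sharpness).** *Let $\gamma\in(0,1)$, $g,\kappa\ge0$ and $\kappa<\rho\le g+\kappa/\gamma$. Let $u=\ln$ and $D=e^{-\rho y}$. There is a nonexplosive economy that satisfies (A1)–(A4) with these parameters, satisfies (A5) for every $\rho_0<\rho$, and has an optimal process with $c(t)\to\infty$.*

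**Proof.** Put $\theta=1-\kappa+\gamma(\rho-g)\le1$ and $\mu=(1-\gamma)\rho+\gamma g>0$. Take one stock with $\delta=0$ and $x^0=1$, and let

$$c=x^\rho(e^{gy}r_1)^\gamma,\qquad \dot x=x^\theta(e^{gy}r_2)^\gamma,\qquad r=r_1+r_2,\qquad S_0=\frac{1+\mu/\rho}{\rho-\kappa}.$$

Then $R=e^{-gy}[(cx^{-\rho})^{1/\gamma}+(Ix^{-\theta})^{1/\gamma}]$. Assumptions (A1)–(A4) hold with $\nu=\gamma$. Since $R(t,x,0,1)\le1$ for $x\ge1$, (A5) holds for every $\rho_0<\rho$.

The variable $z=\int_1^x\xi^{-\theta}d\xi$ satisfies $\dot z=(e^{gy}r_2)^\gamma$. By Hölder's inequality, $z(T)$ is bounded over the admissible processes. Since $\theta\le1$, so are $x(T)$ and $\int_0^Tc\,dt$. The economy is therefore not explosive.

The process

$$r_1=\frac\mu\rho e^{-\rho y},\qquad r_2=e^{-\rho y},\qquad x=e^y,\qquad c=\Bigl(\frac\mu\rho\Bigr)^\gamma e^{\mu y}$$

uses exactly $S_0$. To see that it is optimal, note that $\ln x$ is a concave function of $z$, with derivative $x^{\theta-1}$. For any other admissible process, concavity of $r_2^\gamma$ gives $\dot{\tilde z}-\dot z\le\gamma e^{\mu y}(\tilde r_2-r_2)$. Consequently,

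$$D(t)[\ln\tilde c-\ln c]\le\frac{\gamma\rho}\mu(\tilde r_1-r_1)+\gamma\rho\,e^{(\theta-1-\rho)y(t)}\int_0^te^{\mu y}(\tilde r_2-r_2)\,ds .$$

We have $\int_s^\infty e^{(\theta-1-\rho)y(t)}dt=e^{-\mu y(s)}/\mu$. By Fubini's theorem, the right-hand side is absolutely integrable, with integral $\frac{\gamma\rho}{\mu}\int_0^\infty(\tilde r-r)\,dt\le0$. Hence $\Delta\le0$. $\square$

The remaining examples have one stock, $x^0=1$ and $\delta=g=\kappa=0$. The first shows that the exception in Theorem 1(ii) occurs. Its balanced path is of the increasing-returns type found in [9].

**Example 2.** Let $u=-1/c$, $D=e^{-t}$, $c=x^2\sqrt{r_1}$, $\dot x=x^2\sqrt{r_2}$ and $S_0=3/4$. Assumptions (A1)–(A5) and (3) hold, with $\underline c=e^{-t/2}$ and $\rho_0=1/2$. Put $z=1/x\in(0,1]$. Then

$$-J_T+\sqrt2\int_0^Tr\,dt=\int_0^T\Bigl[\frac{e^{-t}z^2}{\sqrt{r_1}}+\sqrt2\,(r_1+\dot z^2)\Bigr]dt .$$

The integrand is convex in $(z,\dot z,r_1)$. The pair $z=e^{-t}$, $r_1=e^{-2t}/2$ satisfies its Euler equations and uses exactly $S_0$. For every competitor, the boundary term $2\sqrt2\,\dot z(T)[\tilde z(T)-z(T)]$ tends to zero. The process is therefore optimal, and $c=e^t/\sqrt2$.

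The last example shows that the elasticity bound cannot be replaced by the weaker requirement that research be impossible without the resource.

**Example 3.** Let $u=\ln$, $D=e^{-t/2}$, $c=x\sqrt{r_1}$, $\dot x=x\min\{1,xr_2\}$ and $S_0=2$. Thus $R=I/x^2+(c/x)^2$ for $I\le x$, and $R=\infty$ otherwise. The economy is not explosive, and all hypotheses of Theorem 1 hold except the first inequality in (A2).

The process $x=e^t$, $r_2=e^{-t}$, $r_1=e^{-t/2}/2$ uses exactly $S_0$ and has $c=e^{3t/4}/\sqrt2$. Consider an admissible competitor with $\ln\tilde x(\infty)=b\in[0,\infty]$. It spends $1-e^{-b}$ units of the resource on research. Since $\frac12D(\ln\tilde r_1-\ln r_1)\le\tilde r_1-r_1$, its gain through $\tilde r_1$ is at most $e^{-b}$. Since $\ln\tilde x\le\min\{t,b\}$, its loss through $\tilde x$ is at least $\int_b^\infty e^{-t/2}(t-b)\,dt=4e^{-b/2}$. Hence the growing process is optimal.

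## 7 Summary

Under (A1)–(A5) and (3), a planner with logarithmic utility never sustains consumption, however productive research may be. In the model of [1] with resource-dependent research, the factor $A^\theta$ can be replaced by any positive continuous function of $A$, or by a network of mutually reinforcing stocks, and optimal output still tends to zero. Similarly, with a constant population and logarithmic utility, no growing balanced path of the one-sector Cobb–Douglas model with increasing returns is optimal, even if it satisfies the first-order conditions.

Under the same hypotheses, the change of technological trajectory suggested at the end of [1] does not help if the successor technologies obey the same bounds. Sections 5 and 6 exhibit four ways in which optimal growth can survive:

1. Exogenous progress outpaces discounting (Corollary 1).
2. The discount rate declines and $\rho\le g+\kappa/\gamma$ (Theorem 2). This range is wide when research uses little of the resource, but the margin $\kappa/\gamma$ disappears under constant discounting.
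3. Utility is bounded above and the economy is explosive (Example 2).
4. The elasticity bound fails because the pace of research is limited by something other than the resource, even at arbitrarily small flows (Example 3, and the case $\eta=\theta=1$ in [1]).

Theorem 1 does not assert that an optimal process exists, which may fail under unrestricted returns. When its hypotheses hold, it shows that any admissible process with finite $J_T$ that violates its conclusions is overtaken by another one. Economies in which some stocks can be accumulated without any resource flow lie outside its scope.
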